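# SHORT PROOFS FOR INVERSE REGRESSION IN THE RKHS OF A STOCHASTIC PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ depend on a second-order process $X$ through finitely many indices in the closed span of $X$. Under linearity and path regularity conditions, Hsing and Ren (2009) showed that $\mathrm E(X\mid Y)$ lies almost surely in the image of the index space in the reproducing kernel Hilbert space of $X$. We obtain this in a few lines by computing $\mathrm E(X\mid Y)$ explicitly. We also give a short proof of their consistency theorem for sliced inverse regression, using only elementary matrix inequalities. It keeps their moment, design and truncation conditions and weakens the eigenvalue separation used in their proof. It places no restriction on how fast the number of observation points grows.

*AMS subject classifications.* Primary 62H99; secondary 62M99.
*Key words and phrases.* Functional data, principal components, sliced inverse regression.

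## 1. Introduction

Sliced inverse regression (SIR) recovers the indices of a regression from the conditional mean of the predictor given the response. It was introduced by Li (1991) and carried over to Hilbert-space-valued predictors by Ferré and Yao (2003). Hsing and Ren (2009), henceforth HR, formulated it for a general second-order process, whose paths need not belong to any prescribed space. Our purpose is to give simpler proofs of their two theorems.

Let $\{X_t,\,t\in T\}$ be a real, zero-mean process on a separable metric space $T$, with covariance function $R$. Write $L_X^2$ for the closed span of the $X_t$ in $L^2$, and $\|\cdot\|_2$ for its norm. Let $Y$ be a random element, and let $Z_t=\mathrm E(X_t\mid Y)$ have covariance function $K$. Given $\xi_1,\dots,\xi_p\in L_X^2$, put $L_{X,e}^2=\operatorname{span}\{\xi_1,\dots,\xi_p\}$. The conditions of HR are as follows.

- **(IR1)** Given $\xi_1,\dots,\xi_p$, the process $X$ is independent of $Y$.
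- **(IR2)** $\mathrm E(\xi\mid\xi_1,\dots,\xi_p)\in L_{X,e}^2$ whenever $\xi\in L_X^2$.
- **(IR3)** $T$ is countable, or else $R$ is continuous and $Z$ has continuous paths a.s.

Theorem 6 of HR states that, under these conditions, almost every path of $Z$ lies in the copy of $L_{X,e}^2$ inside the reproducing kernel Hilbert space (RKHS) of $X$. Their proof first places $Z$ in the RKHS, by means of Fortet's norm formula, nuclear dominance and a trace formula in the manner of Lukić and Beder (2001). None of this is needed. Step (a) of their proof already writes $Z_t=\sum_i c_{i,t}\mathrm E(\xi_i\mid Y)$ with unspecified constants. We observe that, for orthonormal indices, $t\mapsto c_{i,t}$ is the RKHS image of $\xi_i$. The resulting formula is the process version of the multivariate projection identity behind SIR [Li (1991), Cook (1998)].

Theorem 11 of HR gives the consistency of a truncated SIR estimator based on $n$ curves observed at $J_n$ points. Its proof uses Theorem 6, seven further lemmas, an intermediate operator on the RKHS and a contour integral of resolvents. It requires $J_n=o(n)$, which HR conjectured could be relaxed. We instead view the estimator as a regression of the $S$ slice indicators on $X$, followed by an $S\times S$ eigenproblem. One lower bound on a trace controls both stages, and the condition $J_n=o(n)$ drops out.

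Several ingredients have precedents. The regression view of SIR appears in Chen and Li (1998), and Wang and Lian (2020) use a link with functional linear regression to analyze a penalized estimator. Hörmann and Kidziński (2015) prove that principal component prediction in Hilbertian linear models is consistent without eigenvalue spacing. Our only lemma is a special case of an inequality of Kittaneh (1985); its use for spectral filters is familiar in learning theory [see De Vito, Rosasco and Toigo (2014)].

Section 2 fixes the RKHS notation, and Sections 3 and 4 state the theorems. Section 5 gives an example concerning tied eigenvalues. The proofs, which use no result of HR, are in Section 6.

Two limitations should be noted. First, the eigenvalue condition printed in HR allows a tie at the truncation point, although their proof uses a gap there. We cover the case with a gap and some cases with ties. Ties cannot be allowed in general, since the conclusion can then fail (Section 5). Second, we do not address rates; for fully observed curves under decay and spacing assumptions, see Chen et al. (2023).

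## 2. The reproducing kernel Hilbert space

For $\xi\in L_X^2$, define a function on $T$ by

$$
\Psi(\xi)(t)=\mathrm E(\xi X_t).\tag{1}
$$

The map $\Psi$ is linear, and it is injective because the $X_t$ span a dense subspace. Give its range $\mathcal H_R$ the inner product that makes $\Psi$ an isometry. Then $\Psi(X_t)=R(\cdot,t)$, and (1) is the reproducing property. Thus $\mathcal H_R$ is the RKHS with kernel $R$, and $\Psi$ is Loève's isometry [cf. Berlinet and Thomas-Agnan (2004)]. We need nothing else from RKHS theory. Put $\mathcal H_{X,e}=\Psi(L_{X,e}^2)$.

## 3. The inverse regression process

Passing to another basis of $L_{X,e}^2$ does not change conditional expectations given the indices. We therefore take $\xi_1,\dots,\xi_p$ to be orthonormal.

**THEOREM 1.** *Under* (IR1) *and* (IR2), *for each $t\in T$,*

$$
Z_t=\sum_{i=1}^p \mathrm E(\xi_i\mid Y)\,\Psi(\xi_i)(t)\qquad\text{a.s.}\tag{2}
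$$

*If* (IR3) *also holds, then with probability one* (2) *holds for all $t$ simultaneously. In particular, $Z\in\mathcal H_{X,e}$ a.s.*

This contains Theorem 6 of HR.

To define the target of SIR, partition the range of $Y$ into measurable slices $I_1,\dots,I_S$ with $p_s=\mathrm P(Y\in I_s)>0$, and let $h_s(t)=\mathrm E(X_t\mid Y\in I_s)$. Let $\eta_s$ be the orthogonal projection of $p_s^{-1/2}1\{Y\in I_s\}$ onto $L_X^2$. By (1),

$$
\Psi(\eta_s)=p_s^{1/2}h_s.\tag{3}
$$

Hence $h_s\in\mathcal H_R$, and the SIR operator on $\mathcal H_R$ is

$$
L=\sum_{s=1}^S p_s\,h_s\otimes h_s,\qquad\text{where } (h\otimes h)f=\langle h,f\rangle_{\mathcal H_R}h.
$$

If the $j$th largest eigenvalue of $L$ is positive and simple, let $f_j$ be a corresponding unit eigenfunction and put $\xi_j^*=\Psi^{-1}(f_j)$.

Under (IR1) and (IR2), averaging (2) over a slice gives $h_s\in\mathcal H_{X,e}$, so that $\xi_j^*\in L_{X,e}^2$. HR assume that the $h_s$ span $\mathcal H_{X,e}$ and that the positive eigenvalues of $L$ are distinct. In that case $\xi_1^*,\dots,\xi_p^*$ form a basis of $L_{X,e}^2$.

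## 4. Estimation and asymptotic theory

For a nonnegative definite matrix $\mathbf A$, let $\lambda_i(\mathbf A)$ be its $i$th largest eigenvalue, taken to be zero if $i$ exceeds the dimension. Let $\mathbf A_k$ retain the first $k$ terms of its spectral decomposition. A tie may be broken arbitrarily, or the whole tied eigenspace may be retained. Negative powers act on the positive eigenvalues only, and $\mathbf A^-$ is the Moore–Penrose inverse.

Fix points $t_1,t_2,\ldots$ in $T$, and let $T_J=\{t_1,\dots,t_J\}$. We observe $n$ independent copies $(Y_i,\mathbf X_i)$ of $(Y,\mathbf X)$, where $\mathbf X=(X_{t_1},\dots,X_{t_J})^T$ and $J=J_n\uparrow J_\infty\le\infty$. Throughout, convergence of integers to a finite limit means eventual equality. Write $\mathbf R_J$, $\mathbf K_J$ and $\mathbf h_s$ for the restrictions of $R$, $K$ and $h_s$ to these points, and $\mathbf R_{J,k}$ for $(\mathbf R_J)_k$.

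Let $\widehat p_s$ be the proportion of the sample in slice $s$, and let $\widehat{\mathbf h}_s$ be the mean of the $\mathbf X_i$ in that slice (zero if it is empty). Set

$$
\widehat{\mathbf R}=\frac1n\sum_{i=1}^n\mathbf X_i\mathbf X_i^T,\qquad
\widehat{\mathbf M}=\widehat{\mathbf R}_k^{-1/2}\Big(\sum_{s=1}^S\widehat p_s\widehat{\mathbf h}_s\widehat{\mathbf h}_s^T\Big)\widehat{\mathbf R}_k^{-1/2}.
$$

With $\mathbf v_j$ a unit eigenvector for $\lambda_j(\widehat{\mathbf M})$, the estimator of HR is

$$
\widehat\xi_{n,k,j}=\mathbf X^T\widehat{\mathbf R}_k^{-1/2}\mathbf v_j.
$$

Here $X$ is independent of the sample, and norms in $L_X^2$ are computed with the sample held fixed. Let $k_\ell\to k_\infty\le J_\infty$ be a sequence of truncation levels, and consider the following conditions.

- **(C1)** $\kappa:=\sup_t\mathrm E X_t^4<\infty$.
- **(C2)** Either $\bigcup_JT_J=T$, or this union is dense and $R$ is continuous.
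- **(C3)** $\displaystyle\lim_{m\to k_\infty}\limsup_{J\to J_\infty}\operatorname{tr}\{(\mathbf R_J^--\mathbf R_{J,m}^-)\mathbf K_J\}=0$.
- **(C4)** There are integers $m_\ell\le k_\ell$ with $m_\ell\to k_\infty$ such that, for each $\ell$,
$$
\liminf_{J\to J_\infty}\frac{\lambda_{k_\ell}(\mathbf R_J)}J>0,\qquad
\liminf_{J\to J_\infty}\frac{\lambda_{m_\ell}(\mathbf R_J)-\lambda_{k_\ell+1}(\mathbf R_J)}J>0.
$$

**THEOREM 2.** *Assume* (C1)–(C4), *and let the $j$th largest eigenvalue of $L$ be positive and simple. Then, for every $\varepsilon>0$ and all sufficiently large $\ell$,*

$$
\lim_{n\to\infty}\mathrm P\Big(\min_{\pm}\big\|\widehat\xi_{n,k_\ell,j}\pm\xi_j^*\big\|_2>\varepsilon\Big)=0.
$$

The minimum accounts for the arbitrary sign of an eigenvector.

**REMARKS.** (a) Conditions (C1)–(C3) are those of Theorem 11 of HR, with (C3) being their (17). They also assume $J_n=o(n)$ and their (19), namely

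$$
\liminf_{J\to J_\infty}\rho_k(\mathbf R_J)/J>0\qquad\text{for } k=k_1,k_2,\dots,\tag{4}
$$

where $\rho_k$ is the distance from $\lambda_k$ to the nearest different eigenvalue. Their proof uses (4) with $\lambda_k>\lambda_{k+1}$; see their display (53). In that case (C4) holds with $m_\ell=k_\ell$. This is immediate if $J_\infty<\infty$, and otherwise follows from $\rho_k\le\lambda_k-\lambda_{k+1}\le\lambda_k$.

(b) A tie at zero is harmless. Suppose that $r=\sup_J\operatorname{rank}\mathbf R_J<k_\infty$. The $\mathbf X_i$ lie in the range of $\mathbf R_J$ a.s., so all levels $k\ge r$ give the same estimator. We may then replace $k_\ell$, $m_\ell$ and $k_\infty$ by $r$. Condition (C3) becomes trivial, and (4) at a level $k>r$ implies (C4).

(c) If $k_\infty=\infty$ and $c_m:=\liminf_J\lambda_m(\mathbf R_J)/J>0$ for every $m$, then no spacing assumption is needed and ties are allowed. Indeed, (C1) gives $\operatorname{tr}\mathbf R_J\le J\kappa^{1/2}$, so that $\lambda_{k+1}(\mathbf R_J)/J\le\kappa^{1/2}/(k+1)$. For large $\ell$, take $m_\ell$ to be the largest $m\le k_\ell$ with $c_m>\kappa^{1/2}/(k_\ell+1)$. Then (C4) holds after discarding finitely many $\ell$.

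## 5. An example

We show that (4), with arbitrary ties permitted, cannot replace (C4). This section is not used in the proofs.

Let $T=\{1,2,\dots\}$, $t_i=i$ and $X_t=W_0+W_t$, where the $W_i$ are independent standard normal variables. Let $Y=\xi_1=(X_1-X_2)/\sqrt2$, with two slices determined by its sign. Then (IR1)–(IR3), (C1) and (C2) hold, and $\xi_1^*=\pm\xi_1$.

The eigenvalues of $\mathbf R_J$ are $J+1,1,\dots,1$, so (4) holds at every level. Moreover, $\mathbf K_J=\mathbf u\mathbf u^T$, where $\mathbf u=(1,-1,0,\dots,0)^T/\sqrt2$ satisfies $\mathbf R_J\mathbf u=\mathbf u$. Thus (C3) holds for any $k_\infty\ge2$, provided that we retain the whole tied eigenspace or list $\mathbf u$ first within it.

Fix $k$, and let $J_n\to\infty$ with $J_n=o(n)$. For large $n$, the eigenvalues of $\widehat{\mathbf R}$ are a.s. distinct. The estimator lies in the $k$-dimensional space $\{\mathbf a^T\mathbf X:\mathbf a\in\operatorname{Im}\widehat{\mathbf R}_k\}$. Let $\Pi$ be the orthogonal projection of $L_X^2$ onto this space.

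The variables $\zeta_i=(X_{2i-1}-X_{2i})/\sqrt2$, $i\le J/2$, are orthonormal, so $\sum_i\|\Pi\zeta_i\|_2^2\le k$. By exchangeability of the coordinates, all terms in the sum have the same expectation. Since $\zeta_1=\xi_1$,

$$
\mathrm E\|\Pi\xi_1\|_2^2\le k/\lfloor J/2\rfloor\to0.
$$

Consequently $\min_\pm\|\widehat\xi_{n,k,1}\pm\xi_1\|_2\ge1-o_p(1)$ for every fixed $k$.

## 6. Proofs

**PROOF OF THEOREM 1.** By (IR2), $\mathrm E(X_t\mid\xi_1,\dots,\xi_p)$ is a linear combination of the orthonormal $\xi_i$. Its inner product with $\xi_i$ is $\mathrm E(X_t\xi_i)=\Psi(\xi_i)(t)$. Together with (IR1), this gives

$$
\mathrm E(X_t\mid Y,\xi_1,\dots,\xi_p)=\mathrm E(X_t\mid\xi_1,\dots,\xi_p)=\sum_{i=1}^p\xi_i\,\Psi(\xi_i)(t)\qquad\text{a.s.}
$$

Conditioning on $Y$ yields (2).

Outside a single null set, (2) holds on a countable dense subset of $T$, which we take to be $T$ itself when $T$ is countable. In the other case of (IR3), both sides of (2) are a.s. continuous in $t$, because

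$$
|\Psi(\xi_i)(t)-\Psi(\xi_i)(u)|^2\le R(t,t)-2R(t,u)+R(u,u).
$$

They therefore agree on all of $T$. $\square$

Below, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. We write $\mathbf A\succeq\mathbf A'$ if $\mathbf A-\mathbf A'$ is nonnegative definite.

**LEMMA 3** [Kittaneh (1985)]. *If $\varphi:\mathbb R\to\mathbb R$ has Lipschitz constant $c$ and $\mathbf A,\mathbf A'$ are symmetric matrices of the same size, then $\|\varphi(\mathbf A)-\varphi(\mathbf A')\|\le c\|\mathbf A-\mathbf A'\|$.*

**PROOF.** Let $\mathbf u$ and $\mathbf u'$ be eigenvectors of $\mathbf A$ and $\mathbf A'$, with eigenvalues $\lambda$ and $\lambda'$. Then

$$
|\mathbf u^T\{\varphi(\mathbf A)-\varphi(\mathbf A')\}\mathbf u'|
=|\varphi(\lambda)-\varphi(\lambda')|\,|\mathbf u^T\mathbf u'|
\le c\,|\mathbf u^T(\mathbf A-\mathbf A')\mathbf u'|.
$$

Square, and sum over orthonormal eigenbases of the two matrices. $\square$

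**PROOF OF THEOREM 2.** Fix $\ell$, and write $k=k_\ell$ and $m=m_\ell$. All $o_p$ and $O_p$ terms refer to $n\to\infty$. Rescale by setting

$$
\mathbf U=J^{-1/2}\mathbf X,\qquad \mathbf A=\mathbf R_J/J,\qquad \widehat{\mathbf A}=\widehat{\mathbf R}/J.
$$

Let $\mathbf B$ and $\widehat{\mathbf B}$ be the $J\times S$ matrices with columns $(p_s/J)^{1/2}\mathbf h_s$ and $(\widehat p_s/J)^{1/2}\widehat{\mathbf h}_s$. With $\boldsymbol\eta=(\eta_1,\dots,\eta_S)^T$, we have $\mathbf A=\mathrm E\mathbf U\mathbf U^T$ and, by (3), $\mathbf B=\mathrm E\mathbf U\boldsymbol\eta^T$. Define

$$
\mathbf N=\mathrm E\boldsymbol\eta\boldsymbol\eta^T,\qquad
\mathbf C=\widehat{\mathbf A}_k^-\widehat{\mathbf B},\qquad
\widehat{\boldsymbol\eta}=\mathbf C^T\mathbf U,\qquad
\widehat{\mathbf N}=\widehat{\mathbf B}^T\widehat{\mathbf A}_k^-\widehat{\mathbf B}.
$$

Thus $\widehat{\boldsymbol\eta}$ is the principal component regression fit of the normalized slice indicators. Its error matrix is

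$$
\mathbf D=\mathrm E_X(\widehat{\boldsymbol\eta}-\boldsymbol\eta)(\widehat{\boldsymbol\eta}-\boldsymbol\eta)^T,
$$

where $\mathrm E_X$ holds the sample fixed. The argument has four steps.

**(a) Reduce to $S\times S$ matrices.** For a linear map $F$ from $\mathbb R^S$ into a Hilbert space, $F^*F$ and $FF^*$ have the same positive eigenvalues, with multiplicities. Their unit eigenvectors for an eigenvalue $\mu>0$ correspond under $\mathbf w\mapsto\mu^{-1/2}F\mathbf w$.

For $F\mathbf w=\Psi(\mathbf w^T\boldsymbol\eta)$, these two operators are $\mathbf N$ and $L$, by (3). For $F=\widehat{\mathbf A}_k^{-1/2}\widehat{\mathbf B}$, they are $\widehat{\mathbf N}$ and $\widehat{\mathbf M}$. Hence, whenever $\lambda_j(\widehat{\mathbf N})>0$,

$$
\xi_j^*=\lambda_j(\mathbf N)^{-1/2}\,\mathbf w_j^T\boldsymbol\eta,\qquad
\widehat\xi_{n,k,j}=\lambda_j(\widehat{\mathbf N})^{-1/2}\,\widehat{\mathbf w}_j^T\widehat{\boldsymbol\eta},
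$$

where $\mathbf w_j$ and $\widehat{\mathbf w}_j$ are corresponding unit eigenvectors of $\mathbf N$ and $\widehat{\mathbf N}$.

The matrix $\mathbf N$ is fixed, and $\lambda_j(\mathbf N)$ is positive and simple. This eigenvalue and, up to sign, its unit eigenvector are therefore continuous at $\mathbf N$. Since $\operatorname{tr}\mathbf D=\sum_s\|\widehat\eta_s-\eta_s\|_2^2$, there is a $\delta>0$, independent of $n$ and $\ell$, such that

$$
\|\widehat{\mathbf N}-\mathbf N\|+\operatorname{tr}\mathbf D<\delta
\quad\Longrightarrow\quad
\min_\pm\|\widehat\xi_{n,k,j}\pm\xi_j^*\|_2\le\varepsilon.\tag{5}
$$

**(b) Express the error through $\widehat{\mathbf N}$.** Jensen's inequality and (C1) give $\mathrm E\|\mathbf U\|^4\le\kappa$ for every $J$. So $\mathbf U\mathbf U^T$ and $\mathbf U1\{Y\in I_s\}$ have second moments bounded uniformly in $J$, and their sample means have mean squared errors $O(1/n)$. Since also $\widehat p_s\to p_s>0$ in probability,

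$$
\|\widehat{\mathbf A}-\mathbf A\|=o_p(1),\qquad
\|\widehat{\mathbf B}-\mathbf B\|=o_p(1),\qquad
\|\mathbf B\|=O(1),\tag{6}
$$

however fast $J_n$ grows.

By (C4), there is a $\gamma>0$ such that $\lambda_k(\mathbf A)\ge2\gamma$ and $\lambda_m(\mathbf A)-\lambda_{k+1}(\mathbf A)\ge2\gamma$ for all large $n$. Put $a=\lambda_{k+1}(\mathbf A)+\gamma$. We use (6) and Weyl's inequality $|\lambda_i(\widehat{\mathbf A})-\lambda_i(\mathbf A)|\le\|\widehat{\mathbf A}-\mathbf A\|$. They show that, with probability tending to one,

$$
\lambda_k(\widehat{\mathbf A})\ge\gamma,\qquad
\lambda_{k+1}(\widehat{\mathbf A})\le a,\qquad
\lambda_m(\mathbf A)\ge a+\gamma.\tag{7}
$$

On this event $\|\mathbf C\|\le\|\widehat{\mathbf B}\|/\gamma$, so $\|\mathbf C\|=O_p(1)$. Now $\mathbf C^T\widehat{\mathbf A}\mathbf C=\mathbf C^T\widehat{\mathbf B}=\widehat{\mathbf N}$. Expanding $\mathbf D$ and using (6), we obtain

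$$
\mathbf D=\mathbf C^T\mathbf A\mathbf C-\mathbf C^T\mathbf B-\mathbf B^T\mathbf C+\mathbf N
=\mathbf N-\widehat{\mathbf N}+o_p(1).
$$

As $\mathbf D\succeq0$, we have $\|\mathbf D\|\le\operatorname{tr}\mathbf D$. It follows that

$$
\|\widehat{\mathbf N}-\mathbf N\|+\operatorname{tr}\mathbf D
\le2(\operatorname{tr}\mathbf N-\operatorname{tr}\widehat{\mathbf N})+o_p(1).\tag{8}
$$

**(c) Bound $\operatorname{tr}\widehat{\mathbf N}$ from below.** Let $\varphi(x)=0$ for $x\le a$, and

$$
\varphi(x)=\frac1x\min\Big\{\frac{x-a}\gamma,\,1\Big\}\qquad\text{for } x>a.
$$

Because $a\ge\gamma$, this function is bounded by $\gamma^{-1}$ and has Lipschitz constant at most $\gamma^{-2}$. For $x>0$ it satisfies $0\le\varphi(x)\le1/x$, with $\varphi(x)=1/x$ when $x\ge a+\gamma$. Comparing eigenvalues on the event (7) gives

$$
\widehat{\mathbf A}_k^-\succeq\varphi(\widehat{\mathbf A}),\qquad \varphi(\mathbf A)\succeq\mathbf A_m^-.
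$$

By Lemma 3 and (6), $\|\varphi(\widehat{\mathbf A})-\varphi(\mathbf A)\|=o_p(1)$. Therefore, on (7),

$$
\operatorname{tr}\widehat{\mathbf N}
\ge\operatorname{tr}\{\widehat{\mathbf B}^T\varphi(\widehat{\mathbf A})\widehat{\mathbf B}\}
=\operatorname{tr}\{\mathbf B^T\varphi(\mathbf A)\mathbf B\}+o_p(1)
\ge\operatorname{tr}(\mathbf B^T\mathbf A_m^-\mathbf B)+o_p(1).
$$

Thus the left side of (8) is at most $2\Delta_{J,m}+o_p(1)$, where

$$
\Delta_{J,m}=\operatorname{tr}\mathbf N-\operatorname{tr}(\mathbf B^T\mathbf A_m^-\mathbf B)
$$

is nonrandom.

**(d) Show that $\Delta_{J,m}$ is small.** The projection of $\boldsymbol\eta$ onto $\operatorname{span}\{X_t:t\in T_J\}$ is $\mathbf B^T\mathbf A^-\mathbf U$, and its second moment matrix is $\mathbf B^T\mathbf A^-\mathbf B$. Hence

$$
\Delta_{J,m}=\mathrm E\|\boldsymbol\eta-\mathbf B^T\mathbf A^-\mathbf U\|^2
+\operatorname{tr}\Big\{(\mathbf R_J^--\mathbf R_{J,m}^-)\sum_{s=1}^Sp_s\mathbf h_s\mathbf h_s^T\Big\}.
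$$

By (C2), these increasing spans have dense union in $L_X^2$, since continuity of $R$ makes $X$ continuous in mean square. So the first term tends to zero as $J\to J_\infty$.

For the second term, $h_s(t)=\mathrm E(Z_t\mid Y\in I_s)$, so Jensen's inequality gives $\mathbf K_J\succeq\sum_sp_s\mathbf h_s\mathbf h_s^T$. Since $\mathbf R_J^-\succeq\mathbf R_{J,m}^-$, the second term is at most the trace in (C3).

As $m_\ell\to k_\infty$, we conclude that $\limsup_n\Delta_{J_n,m_\ell}<\delta/4$ for all sufficiently large $\ell$. For each such $\ell$, step (c) shows that the hypothesis of (5) holds with probability tending to one. $\square$
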